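\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmq}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Exact breakdown points of stochastic gradient algorithms:\\ locally strongly convex objective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averaged stochastic gradient algorithms are used in place of robust $M$-estimates because they reach the same accuracy without storing the data. We determine how much of the robustness can be kept when outliers may occur anywhere in the sample. If the gradients have diameter $2$ and the objective grows with slope $s$, the $M$-estimate resists any proportion of outliers below $s/2$, whereas the averaged algorithm may resist none. We prove that the threshold for algorithms which evaluate one gradient per observation is exactly $s/3$ when $s$ is known. In an infinite dimensional Hilbert space, the best threshold of the form $cs$ for an algorithm which does not know $s$ is exactly $s/4$, even with several gradients per observation. Both thresholds are approached by a new averaging step, with a memory of two vectors and one real number. The resulting estimates are asymptotically efficient, and with $k$ outliers among $n$ observations they converge at rate $n^{-1/2}+k/n$ in every $L^p$.
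\end{abstract}

\section{Introduction}

Large samples of curves or of high dimensional vectors often arrive sequentially, and they are seldom free of outliers. Let $H$ be a Hilbert space and consider the estimation of
\[
m:=\arg\min_{h\in H}G(h),\qquad G(h):=\E[g(X,h)].
\]
When the gradient of $g$ is bounded, the $M$-estimate $\widehat m_n:=\arg\min_h\sum_{t\le n}g(X_t,h)$ is robust: a fixed proportion of the sample can be replaced without sending it arbitrarily far away. The largest such proportion is its breakdown point \citep{DH83}, which equals $1/2$ for the geometric median \citep{LR91}. Since computing $\widehat m_n$ requires the whole sample, it is commonly replaced by the stochastic gradient algorithm of \citet{RM51}, averaged as in \citet{R88} and \citet{PJ92}.

The accuracy of this substitute is well understood, see \citet{CCZ13} and \citet{CCG17} for the geometric median and \citet{B14} for logistic regression. \citet{GB16} obtains its almost sure and $L^p$ rates in Hilbert spaces when $G$ is only locally strongly convex, with geometric quantiles and robust regression as examples. The robustness which motivates these examples, however, is not inherited. The $M$-estimate ignores the order of the data, while a burst of $o(n)$ outliers can send the averaged estimate of the median to infinity (Remark \ref{rem:avg}). Robust stochastic approximation goes back to \citet{MM75}, and has mostly dealt with independent contamination \citep{DKPP22} or with corrupted responses in regression \citep{PF20,JNR24}. Arbitrarily placed outliers are considered in online learning \citep{ESKK21,ZC25}, through regret bounds. As far as we know, the largest breakdown point available to a stochastic gradient algorithm has not been determined.

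The aim of this work is to find it, and to reach it without losing efficiency. Suppose that the gradients at any point have diameter at most $2$ and that $G$ grows at least with slope $s$ away from $m$. The thresholds are then as follows.
\begin{center}
\begin{tabular}{lc}
$M$-estimate & $s/2$\\
best stochastic gradient algorithm, $s$ known & $s/3$\\
best stochastic gradient algorithm, $s$ unknown, $\dim H=\infty$ & $s/4$\\
usual averaged algorithm & $0$
\end{tabular}
\end{center}
The third line gives the best constant in front of $s$. The impossibility results put no limit on memory or computation. The matching algorithms replace the running mean of the iterates by a \emph{conic average}, which behaves like a mean on nearby points and like a vote on distant ones.

Several ingredients come from other fields. The constant $1/3$ is the threshold of \citet{B64} for binary search with lies (see also \citealp{SW92}), and our lower bound for known $s$ adapts his argument. The conic average is a continuous version of the majority vote of \citet{BM91}. It can be viewed as the inductive mean of \citet{S03} in the Euclidean cone over $H$ \citep[Chapters I.5 and II.3]{BH99}, and its influence function is the sine of \citet{A72}. Giving a double weight to dissenting iterates is suggested by the rubber method of \citet{ADL06}.

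The paper is organized as follows. Section \ref{sec:alg} presents the framework, the algorithms and the convexity properties on which they rest. Examples are given in Section \ref{sec:app}. Section \ref{sec:res} states the breakdown points and the rates of convergence. The proofs are in Section \ref{sec:proofs} and in the Appendix.

\section{The algorithms and assumptions}\label{sec:alg}

\subsection{Assumptions and general framework}

Let $H\neq\{0\}$ be a separable Hilbert space, and put $S(h):=h/\|h\|$, $S(0):=0$. A \emph{problem} consists of a loss $g:\mathcal X\times H\to\mathbb R$ and of the law of a random variable $X\in\mathcal X$. We write $\nabla_hg$ for a measurable version of the gradient (a subgradient where $g$ has a kink).
\begin{itemize}
\item[\textbf{(A1)}] $G$ is convex and differentiable, it has a minimizer $m$, and $\nabla G(h)=\E[\nabla_hg(X,h)]$.
\item[\textbf{(A2)}] For all $x,x',h$, we have $\|\nabla_hg(x,h)\|\le2$ and $\|\nabla_hg(x,h)-\nabla_hg(x',h)\|\le2$.
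\item[\textbf{(A3)}] There is a bounded self-adjoint operator $\Gamma\succeq\lambda_{\min}I_H$, with $\lambda_{\min}>0$, such that $\nabla G(h)=\Gamma(h-m)+O(\|h-m\|^2)$ as $h\to m$.
\end{itemize}
Any loss with bounded gradient satisfies \textbf{(A2)} after scaling, and \textbf{(A3)} expresses local strong convexity. For $s\in(0,1]$ and $r>0$, let $\cC(s,r)$ be the class of problems which satisfy \textbf{(A1)} to \textbf{(A3)} and
\begin{equation}\label{growth}
G(h)-G(m)\ge s\left(\|h-m\|-r\right)\qquad\text{for all }h\in H.
\end{equation}
The next assumption is only used where it is mentioned.
\begin{itemize}
\item[\textbf{(A4)}] Each $g(x,\cdot)$ is convex, and for all $A>0$,
\[
\E\bigg[\sup_{\|h-m\|\le A}\Big|\frac1n\sum_{t=1}^n\big(g(X_t,h)-g(X_t,m)\big)-G(h)+G(m)\Big|\bigg]\longrightarrow0,
\]
where $X_1,X_2,\dots$ are independent copies of $X$.
\end{itemize}

\noindent\textbf{Contamination.} Each $X_t$ may be replaced by an arbitrary $X_t'\in\mathcal X$, chosen with knowledge of $X_t$, of the past and of the state of the algorithm. Formally, $(X_t,X_t')$ is adapted to a filtration $(\cF_t)$ such that $X_t$ is independent of $\cF_{t-1}$. The number of outliers is
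\[
k_n:=\#\{t\le n:X_t'\ne X_t\}.
\]

\noindent\textbf{Gradient algorithms.} At step $t$, a \emph{gradient algorithm with $q$ evaluations} chooses $q$ points of $H$, using the answers from earlier steps and possibly an $\cF_0$-measurable random seed. It then receives the values of $\nabla_hg(X_t',\cdot)$ at these points. After $n$ steps it returns an estimate $\widetilde m_n$. It may know $n$, $r$ and the loss $g$, and it may keep all the answers.

We say that it \emph{resists the proportion $\eps$ on $\cC(s,r)$} if there is $B<\infty$ such that, for every problem in $\cC(s,r)$,
\[
\lim_{n\to\infty}\ \sup\ \P\left[\|\widetilde m_n-m\|>B\right]=0,
\]
the supremum being over all contaminations with $k_n\le\eps n$. The bound $B$ may not depend on $m$, which excludes trivial estimates such as constants.

\subsection{The algorithms}

Fix a scale $R>0$ and a parameter $b\in\{0,1/3\}$. Distances are turned into angles by
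\[
\vartheta(h):=\min\{\pi,\|h\|/R\}.
\]
Start from $Z_1=\Zb_0=0$ and $N_0=0$. At step $n$, put $D_n:=\vartheta(Z_n-\Zb_{n-1})$. The \emph{conic average} $\Zb_n$ and its weight $N_n\ge0$ are updated through an addition in the complex plane:
\begin{equation}\label{cone}
N_ne^{i\theta_n}=N_{n-1}+w_ne^{iD_n},\qquad \Zb_n=\Zb_{n-1}+\frac{\theta_n}{D_n}\left(Z_n-\Zb_{n-1}\right).
\end{equation}
Here $\theta_n\in[0,D_n]$, and $\Zb_n=\Zb_{n-1}$ if $D_n=0$ or $N_n=0$. The number $w_n$ is defined by
\begin{equation}\label{weight}
w_n+b\left(N_n-N_{n-1}\right)=1+b.
\end{equation}
Since $N_n$ is a $1$-Lipschitz function of $w_n$, this equation has a unique solution, and it lies in $[1,2]$. The gradient step is
\begin{equation}\label{sgd}
Z_{n+1}=\Pi_n\Big(Z_n-\gamma_n\big(\nabla_hg(X_n',Z_n)+F_n\big)\Big),\qquad F_n:=s\,(w_n-1-\delta)_+\,S(Z_n-\Zb_{n-1}),
\end{equation}
where $\gamma_n=c_\gamma n^{-2/3}$ with $c_\gamma>0$, $\delta\in(0,1/3)$, and $\Pi_n$ is the projection on the ball of center $0$ and radius $n^{1/4}$. Only $Z_n$, $\Zb_n$ and $N_n$ are stored, besides the time $n$.

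When $b=0$, we have $w_n=1$ and $F_n=0$. The iterates are those of a projected Robbins--Monro algorithm, and neither $s$ nor $\delta$ is used. If $D_n$ is small, then $N_n\approx N_{n-1}+1$ and $\theta_n/D_n\approx1/N_n$, which is the usual averaging step. An iterate at distance at least $\pi R$ lowers the weight by one, and it replaces the average only if the weight is exhausted.

When $b=1/3$, distant iterates count twice, and the force $F_n$ pulls them back towards the average. Outliers must then overcome both this force and the slope of $G$ in order to keep the iterates away from a correct estimate.

\begin{rmq}\label{rem:avg}
Consider the usual averaged algorithm for the geometric median, with steps $\gamma_n=c_\gamma n^{-\alpha}$, $\alpha\in(1/2,1)$. Let $u$ be a unit vector, and replace the last $k$ observations either all by $Z_t+u$ or all by $Z_t-u$. The two averages differ by at least $k(k-1)\gamma_n/n$, which tends to infinity as soon as $k/n^{(1+\alpha)/2}\to\infty$.
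\end{rmq}

\subsection{Some convexity properties}

The three propositions below are proved in Appendix \ref{app:props}. The first one turns \textbf{(A3)} into global inequalities.

\begin{prop}\label{prop:drift}
Assume \textbf{(A1)} to \textbf{(A3)}. There are $c_0,C_0>0$ such that for all $h$, with $d:=\min\{1,\|h-m\|\}$,
\[
\langle\nabla G(h),S(h-m)\rangle\ge c_0d,\qquad\|\nabla G(h)-d\,\Gamma S(h-m)\|\le C_0d^2.
\]
In particular, for every $r>0$ the problem belongs to $\cC(s,r)$ for some $s>0$.
\end{prop}

The second one is classical and provides our benchmark.

\begin{prop}\label{prop:M}
Consider a problem in $\cC(s,r)$ satisfying \textbf{(A4)}. Let $\eps<s/2$ and $B>sr/(s-2\eps)$. With probability tending to one, after any replacement of at most $\eps n$ observations, all $M$-estimates lie within distance $B$ of $m$.
\end{prop}

The last one is the key property of the conic average. It is deterministic and holds for an arbitrary sequence $(Z_n)$.

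\begin{prop}\label{prop:cone}
For $h\in H$, let $\Psi_n(h):=N_n\cos\vartheta(\Zb_n-h)$ and $\ell_n(h):=\frac12\big(w_n-\Psi_n(h)+\Psi_{n-1}(h)\big)$. Then
\begin{align}
\ell_n(h)&\le w_n\sin^2\frac{\vartheta(Z_n-h)}2,\label{cone1}\\
\ell_n(h)&\le1+(w_n-1)\left\langle S(Z_n-\Zb_{n-1}),S(Z_n-h)\right\rangle.\label{cone2}
\end{align}
\end{prop}

For $b=0$, summing \eqref{cone1} gives $N_n\cos\vartheta(\Zb_n-h)\ge\sum_{t\le n}\cos\vartheta(Z_t-h)$. Hence $\Zb_n$ stays near any point which is close to a clear majority of the iterates, whatever their order.

\section{Applications}\label{sec:app}

\subsection{Geometric quantiles in a separable Hilbert space}

Let $X\in H$ and $\|v\|<1$. The geometric quantile of direction $v$ \citep{C96} corresponds to $g(x,h)=\|x-h\|-\|x\|-\langle v,h\rangle$, whose gradient $S(h-x)-v$ satisfies \textbf{(A2)}. Assumptions \textbf{(A1)} and \textbf{(A3)} hold if $X$ is not concentrated on a line and $\E[\|X-h\|^{-2}]$ is bounded on bounded sets \citep[Section 3.1]{GB16}. Assumption \textbf{(A4)} follows by approximating $X$ with a finitely valued variable, because on a ball $g(x,h)-g(x,m)$ is uniformly bounded and Lipschitz in $x$. Moreover,
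\[
G(h)-G(m)\ge(1-\|v\|)\|h-m\|-2\,\E\left[\min\{\|X-m\|,\|h-m\|\}\right],
\]
so that \eqref{growth} holds for every $s<1-\|v\|$ and $r$ large enough. Here the slope is known. With $b=1/3$ and $R$ large, the algorithm resists any given proportion below $(1-\|v\|)/3$.

\subsection{Regression in a finite dimensional space}

Let $(X,Y)\in\mathbb R^d\times\{-1,1\}$, all covariates (outliers included) being normalized to have norm at most $1$. Consider the losses $\log\cosh(Y-\langle X,h\rangle)$ and $\log(1+e^{-Y\langle X,h\rangle})$, and put respectively
\[
s=\min_{\|u\|=1}\E\left[|\langle X,u\rangle|\right],\qquad s=\min_{\|u\|=1}\E\left[(Y\langle X,u\rangle)_-\right].
\]
If $s>0$, then \textbf{(A1)} to \textbf{(A4)} hold, and so does \eqref{growth} for some $r$. The slope now depends on the unknown law, and it is at most $d^{-1/2}$. This is the situation of a small unknown slope, for which one takes $b=0$.

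\section{Breakdown points and rates of convergence}\label{sec:res}

In this section, $\Zb_n$ is defined by \eqref{cone} to \eqref{sgd}, with $R\ge10\,r\,\delta^{-3/2}$, and
\[
\eps_b:=(1-3\delta)\frac{(1+b)s}4=\begin{cases}(1-3\delta)\,s/4&\text{if }b=0,\\(1-3\delta)\,s/3&\text{if }b=1/3.\end{cases}
\]

\subsection{Breakdown points}

The first theorem shows that the algorithms resist the proportion $\eps_b$.

\begin{theo}\label{th:upper}
For every problem in $\cC(s,r)$, every contamination and all $n\ge1$,
\[
\P\left[k_n\le\eps_bn\ \text{ and }\ \|\Zb_n-m\|>2R\right]\le Ce^{-n/C},
\]
where $C$ only depends on $s,r,\delta,c_\gamma$ and $\|m\|$. If \textbf{(A4)} also holds, then almost surely, for all large $n$, we have $\|\Zb_n-m\|\le2R$ after every replacement of at most $\eps_bn$ of the first $n$ observations.
\end{theo}

In the second statement the outliers may depend on the whole sample, as in the definition of \citet{DH83}. The next theorem shows that neither constant can be improved.

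\begin{theo}\label{th:lower}
Let $r>0$.
\begin{itemize}
\item[(a)] Let $s\in(0,1]$ and $\eps>s/3$. No gradient algorithm with one evaluation resists the proportion $\eps$ on $\cC(s,r)$.
\item[(b)] Let $H$ be infinite dimensional, $q\ge1$ and $c>1/4$. No gradient algorithm with $q$ evaluations resists the proportion $cs$ on $\cC(s,r)$ for all $s\in(0,1]$.
\end{itemize}
Both statements remain true if the classes are restricted to problems satisfying \textbf{(A4)}.
\end{theo}

Since $\delta$ is arbitrary, and since the algorithm with $b=0$ does not depend on $s$, the two theorems give the exact thresholds announced in the introduction. On the problems used in Theorem \ref{th:lower}, the $M$-estimate resists every proportion below $s/2$ by Proposition \ref{prop:M}.

\begin{rmq}
For $H=\mathbb R$ and $s=1$, the problem behind (a) is simply the median of a Gaussian law. In general the lower bounds concern the class, and a particular loss may be easier. They do not cover algorithms which inspect the observations themselves. The proof of (b) uses small slopes and a large dimension. In a fixed finite dimension and for $q=1$, we only obtain that the best constant for unknown $s$ lies in $[1/4,1/3]$.
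\end{rmq}

\subsection{$L^p$ and almost sure rates of convergence}

Let $\xi_t:=\nabla_hg(X_t,Z_t)-\nabla G(Z_t)$, a sequence of martingale differences bounded by $2$. The conic average has the same linear term as the usual average, and each outlier has a bounded effect.

\begin{theo}\label{th:exp}
For every problem in $\cC(s,r)$ there is a constant $C$ with the following property. For every contamination and all $n\ge1$, there is a random variable $E_n\ge0$ with $\P[E_n>y]\le3ne^{-y}$ such that, on the event $\{k_n\le\eps_bn\}$,
\[
\Big\|\Zb_n-m+\frac1n\sum_{t=1}^n\Gamma^{-1}\xi_t\Big\|\le C\left(\frac{k_n}n+\frac{1+E_n}{n^{2/3}}\right).
\]
\end{theo}

\begin{cor}\label{cor}
Consider a problem in $\cC(s,r)$.
\begin{itemize}
\item[(i)] For every integer $p\ge1$ there is $K_p$ such that, for all $n$, all $k\le\eps_bn$ and all contaminations with $k_n\le k$,
\[
\E\left[\|\Zb_n-m\|^{2p}\right]\le K_p\left(\frac1{n^p}+\frac{k^{2p}}{n^{2p}}\right).
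\]
\item[(ii)] If $k_n\le\eps_bn$ for all large $n$, then $\|\Zb_n-m\|=O\big(\sqrt{\ln\ln n/n}+k_n/n\big)$ almost surely.
\item[(iii)] If $k_n/\sqrt n\to0$ in probability and $h\mapsto\nabla_hg(X,h)$ is continuous in $L^2$ at $m$, then $\sqrt n(\Zb_n-m)$ converges in law to $\mathcal N(0,\Gamma^{-1}\Sigma\Gamma^{-1})$, where $\Sigma$ is the covariance of $\nabla_hg(X,m)$.
\end{itemize}
\end{cor}

For $k=0$, (i) is the rate obtained by \citet{GB16} for the usual average, under assumptions which also allow unbounded gradients. The covariance in (iii) is the efficient one of \citet{PJ92}.

\begin{rmq}
With $b=0$, no knowledge of the problem is needed. Given any $R>0$, take $r=R\delta^{3/2}/10$. By Proposition \ref{prop:drift}, Theorems \ref{th:upper} and \ref{th:exp} then apply to every problem satisfying \textbf{(A1)} to \textbf{(A3)}, with some $\eps_0>0$.
\end{rmq}

\section{Proofs}\label{sec:proofs}

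\subsection{Some decompositions of the algorithms}

\textbf{The gradient step.} Let $z_t:=Z_t-m$ and $e_t:=\nabla_hg(X_t',Z_t)-\nabla_hg(X_t,Z_t)$, so that $\sum_{t\le n}\|e_t\|\le2k_n$. Then
\begin{equation}\label{dec}
z_{t+1}=z_t-\gamma_t(U_t+p_t),\qquad U_t:=\nabla G(Z_t)+\xi_t+e_t+F_t,
\end{equation}
where $p_t$ accounts for the projection. We have $\|U_t\|\le3$ and $\|z_t\|\le\|m\|+t^{1/4}$. As $Z_t$ lies in the ball on which $\Pi_t$ projects, $\|p_t\|\le3$ and $\|z_{t+1}-z_t\|\le3\gamma_t$. For $t\ge\|m\|^4$ this ball contains $m$, and so
\begin{equation}\label{proj}
\|z_{t+1}\|\le\|z_t-\gamma_tU_t\|.
\end{equation}

\noindent\textbf{The noise.} Let $v_t$ be bounded and $\cF_{t-1}$-measurable. Given $\cF_{t-1}$, the variable $\langle\xi_t,v_t\rangle$ is centered and, by \textbf{(A2)}, lies in an interval of length $2\|v_t\|$. By Lemma \ref{lem:ville}, for fixed $\lambda>0$ and $j\ge1$ there is $\Xi\ge0$ with $\P[\Xi>y]\le e^{-y}$ such that
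\begin{equation}\label{mart}
-\sum_{t=j}^n\langle\xi_t,v_t\rangle\le\frac\lambda2\sum_{t=j}^n\|v_t\|^2+\frac\Xi\lambda\qquad\text{for all }n.
\end{equation}

\noindent\textbf{The averaging step.} For $\tau\in[0,w_n]$, let $(c(\tau),N(\tau))$ be the result of \eqref{cone} with $\tau$ in place of $w_n$, and let $D(\tau):=\vartheta(Z_n-c(\tau))\le D_n$. Differentiating \eqref{cone} gives
\begin{equation}\label{ode}
N'(\tau)=\cos D(\tau),\qquad N(\tau)c'(\tau)=R\sin D(\tau)\,S(Z_n-c(\tau)).
\end{equation}
If $N_{n-1}=0$ or $D_n=\pi$, the point $c(\tau)$ may jump to $Z_n$ at the instant where $N(\tau)=0$. Then \eqref{ode} holds at all other instants, and $N(\tau)\cos\vartheta(c(\tau)-h)$ remains continuous. For $b=1/3$, \eqref{weight} and \eqref{ode} give
\begin{equation}\label{wD}
4(w_n-1)=w_n-(N_n-N_{n-1})=\int_0^{w_n}(1-\cos D(\tau))\,d\tau\le D_n^2.
\end{equation}

Finally, let $L_n:=\sum_{t\le n}\ell_t(m)$ and $\rho_n:=\vartheta(\Zb_n-m)$. By \eqref{weight}, $\sum_{t\le n}w_t=(1+b)n-bN_n$. This sum is at least $N_n$, so $N_n\le n$. The definition of $\ell_t$ now yields
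\[
L_n=\frac{1+b}2(n-N_n)+N_n\sin^2\frac{\rho_n}2.
\]
Thus $L_n/n$ is a convex combination of $(1+b)/2$ and $\sin^2(\rho_n/2)$. It follows that
\begin{equation}\label{conseq}
n-N_n\le2L_n,\qquad\text{and}\qquad\sin^2\frac{\rho_n}2\le\frac{L_n}n\quad\text{whenever}\quad L_n<\frac{1+b}2\,n.
\end{equation}

\subsection{Proof of Theorem \ref{th:upper}}

Let $r_1:=r/\delta$, $\chi(u):=\min\{1,(u/r_1-1)_+\}$ and $V(z):=\int_0^{\|z\|}\chi$. Then $0\le V(z)\le\|z\|$, and $\nabla V(z)=\chi(\|z\|)S(z)$ is Lipschitz. The following lemma is deterministic. Its constant, like all constants in this subsection, only depends on $s,r,\delta,c_\gamma,\|m\|$.

\begin{lem}\label{lem:L}
Suppose that numbers $\psi_t\in[-4,4]$ satisfy
\begin{equation}\label{psi}
\langle\nabla_hg(X_t,Z_t),\nabla V(z_t)\rangle\ge(1-\delta)s\,\chi(\|z_t\|)+\psi_t.
\end{equation}
Then for all $n$,
\[
(1-2\delta)s\left(L_n-\frac{\delta n}{50}\right)\le2k_n+Cn^{11/12}-\sum_{t=1}^n\psi_t.
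\]
\end{lem}

\begin{proof}
Put $u:=w_t-1\in[0,1]$ and $\kappa:=\langle S(Z_t-\Zb_{t-1}),S(z_t)\rangle$. We have
\[
1-\delta+(u-\delta)_+\,\kappa\ge(1-2\delta)(1+u\kappa).
\]
Indeed, use $(u-\delta)_+\ge u-\delta$ if $\kappa\ge0$, and $(u-\delta)_+\le(1-\delta)u$ if $\kappa<0$. Next,
\[
\chi(\|z_t\|)(1+u\kappa)\ge\ell_t(m)-\delta/50.
\]
For $\|z_t\|\ge2r_1$ this follows from \eqref{cone2}. Otherwise the left-hand side is nonnegative, while \eqref{cone1} gives $\ell_t(m)\le2r_1^2/R^2\le\delta/50$. Together with \eqref{psi}, these two inequalities give
\[
\langle U_t,\nabla V(z_t)\rangle\ge(1-2\delta)s\left(\ell_t(m)-\delta/50\right)+\psi_t-\|e_t\|.
\]
On the other hand, for $t\ge\|m\|^4$, \eqref{proj} and the smoothness of $V$ give
\[
\langle U_t,\nabla V(z_t)\rangle\le\frac{V(z_t)-V(z_{t+1})}{\gamma_t}+C\gamma_t.
\]
By Abel's transform, the sum of the right-hand sides up to time $n$ is at most $\gamma_n^{-1}\max_{t\le n}V(z_t)+Cn^{1/3}\le Cn^{11/12}$. The terms with $t<\|m\|^4$ contribute a constant.
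\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
By convexity and \eqref{growth}, $\langle\nabla G(Z_t),S(z_t)\rangle\ge(1-\delta)s$ when $\|z_t\|\ge r_1$. So \eqref{psi} holds with $\psi_t=\langle\xi_t,\nabla V(z_t)\rangle$. Apply Lemma \ref{lem:L}, and \eqref{mart} with a small enough constant $\lambda$. This gives, for all $n$,
\begin{equation}\label{Lbound}
L_n\le\frac{2k_n}{(1-2\delta)s}+\frac{\delta n}{25}+C(1+\Xi),\qquad\P[\Xi>y]\le e^{-y}.
\end{equation}
If $k_n\le\eps_bn$, the first term is at most $(1-\delta)(1+b)n/2$. Hence there is $C_1$ such that $L_n<(1+b)n/2$ as soon as $n\ge C_1(1+\Xi)$. By \eqref{conseq}, we then have $\sin^2(\rho_n/2)<2/3$, so $\rho_n<2$. We have shown
\begin{equation}\label{bounded}
k_n\le\eps_bn\ \text{ and }\ n\ge C_1(1+\Xi)\quad\Longrightarrow\quad\|\Zb_n-m\|\le2R,
\end{equation}
which proves the first statement.

Now assume \textbf{(A4)}. The convexity of $g(X_t,\cdot)$ and \eqref{growth} show that \eqref{psi} holds with $\psi_t=\phi_t(z_t)$, where
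\[
\phi_t(z):=\frac{\chi(\|z\|)}{r_1}\Big(g(X_t,m+r_1S(z))-g(X_t,m)-G(m+r_1S(z))+G(m)\Big).
\]
The functions $\phi_t$ are i.i.d., bounded by $4$ and uniformly Lipschitz. By \textbf{(A4)}, $\eta_l:=\E[\sup_z|l^{-1}\sum_{t\le l}\phi_t(z)|]\to0$. Cut time into blocks of length $l$, and in each block replace $z_t$ by its first value. Since $\|z_{t+1}-z_t\|\le3\gamma_t$, this changes $\sum_{t\le n}\phi_t(z_t)$ by $O(ln^{1/3})$, whatever the outliers. The strong law of large numbers for the blocks then gives
\[
\limsup_n\ \sup\ \frac1n\Big|\sum_{t\le n}\phi_t(z_t)\Big|\le\eta_l\quad a.s.,
\]
the supremum being over all replacements. Let $l\to\infty$. By Lemma \ref{lem:L}, \eqref{Lbound} holds with its last term replaced by a finite random variable which does not depend on the replacement, and we conclude as before.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

Both parts rely on a run of the algorithm which can be explained in two ways.

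\begin{lem}\label{lem:two}
Let $(X^0,\dots,X^M)$ be a random vector. Its components define problems with the same loss and with minimizers $m_0,\dots,m_M$. Suppose that $\|m_j-m_0\|>2B$ and $\P[X^j\ne X^0]\le u$ for all $j\ge1$, and that for all $h_1,\dots,h_q\in H$,
\[
\frac1M\sum_{j=1}^M\P\left[\nabla_hg(X^j,h_l)\ne\nabla_hg(X^0,h_l)\text{ for some }l\right]\le v.
\]
Let $\eps,\eps'>0$ satisfy $\eps/u+\eps'/v>1$. Then no gradient algorithm with $q$ evaluations has an error at most $B$, with probability tending to one, both on problem $0$ against all contaminations with $k_n\le\eps n$ and on problems $1,\dots,M$ against all contaminations with $k_n\le\eps'n$.
\end{lem}

\begin{proof}
Choose $\tau\in(0,1)$ with $(1-\tau)u<\eps$ and $\tau v<\eps'$. Take independent copies $(X_t^0,\dots,X_t^M)$ of the vector and an independent uniform index $J\in\{1,\dots,M\}$. Run the algorithm on $X_t^0$ for $t\le\tau n$, and on $X_t^J$ afterwards.

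This is a contamination of the sample $(X_t^0)$. With probability tending to one it has at most $\eps n$ outliers.

The same answers are obtained from the sample $(X_t^J)$ if, for $t\le\tau n$, we replace $X_t^J$ by $X_t^0$ only when their gradients differ at one of the chosen points. Up to time $\tau n$ these points do not depend on $J$, so the expected number of replacements is at most $\tau vn$. By Markov's inequality, there are at most $\eps'n$ of them with probability at least $1-\tau v/\eps'>0$.

Stop each of the two contaminations when its budget is spent. For large $n$, with a probability bounded away from zero, both lead to the same estimate. This estimate is at distance more than $B$ from $m_0$ or from $m_J$.
\end{proof}

\noindent\textbf{Smoothing.} Write $h=(h',h'')$ with $h'$ in a subspace identified with $\mathbb R^d$. We shall construct random convex $1$-Lipschitz functions $f^0,\dots,f^M$ on $\mathbb R^d$, each chosen from a finite set, and points $\mu_j\in\mathbb R^d$ such that
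\begin{equation}\label{sharp}
\E[f^j(h')]-\E[f^j(\mu_j)]\ge s_j\|h'-\mu_j\|,\qquad s_j\in(0,1].
\end{equation}
We then take an independent $W\sim\mathcal N(0,\sigma^2I_d)$ and set
\[
X^j:=(f^j,W),\qquad g((f,w),h):=f(h'-w)+\sqrt{\sigma^2+\|h''\|^2}.
\]
Assumptions \textbf{(A1)}, \textbf{(A2)} and \textbf{(A4)} hold, and the objective is smooth. Its Hessian in $h'$ is positive definite, since otherwise the convex function $\E[f^j]$ would be affine along some line, against \eqref{sharp}. So \textbf{(A3)} holds.

The objective is uniformly within $\omega:=\sigma(\sqrt d+1)$ of $\E[f^j(h')]+\|h''\|$. Therefore $\|m_j-\mu_j\|\le2\omega/s_j$, and \eqref{growth} holds with $s_j$ and $4\omega/s_j$ in place of $s$ and $r$. For $\sigma$ small, problem $j$ thus belongs to $\cC(s_j,r)$, and $\|m_j-\mu_j\|\le r/2$. In both constructions $\|\mu_j-\mu_0\|=\Delta$ for $j\ge1$, where $\Delta$ is arbitrary and does not affect $s_j$, $u$ or $v$. Taking $\Delta>2B+r$ rules out any given bound $B$.

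\begin{proof}[Proof of (a)]
Take $d=1$, $M=2$ and $(\mu_0,\mu_1,\mu_2)=(0,\Delta,-\Delta)$. With probability $s$ let $f^j=|\cdot-\mu_j|$ for all $j$, and otherwise let all $f^j$ be zero. Then \eqref{sharp} holds with $s_j=s$, and $u=s$. Almost surely, the gradients of $X^j$ and $X^0$ at $h$ differ only if the functions are nonzero and $h'-W$ lies between $0$ and $\mu_j$. This happens for at most one $j$, so $v=s/2$. Lemma \ref{lem:two} applies with $\eps'=\eps$ as soon as $3\eps>s$.
\end{proof}

\begin{proof}[Proof of (b)]
The idea is to hide a shallow valley along one of $M$ axes, so that a single evaluation can test only a few of the axes.

\medskip
\noindent\textbf{Step 1: the construction.} Choose $\eta\in(0,1/2)$ with $1+3\eta<4c$. Let $d=M$ be large, and put
\[
a:=\frac1M,\qquad\nu:=M^{-3/4},\qquad a_1:=\frac{(1+\eta)\eta^2a}2,\qquad a_2:=\frac a2,\qquad a_3:=\eta a.
\]
Let $\mu_0=0$, and let $\mu_j$ be $\Delta$ times the $j$-th basis vector. For $x\in\mathbb R^M$, write $x_+$ and $x_-$ for its coordinatewise positive and negative parts, and put $y:=x-\mu_j$. Draw one random type, common to all $j$, and define
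\[
\varphi^j(x):=\begin{cases}|y_i|&\text{type }(1,i),\text{ with probability }a_1\text{ for each }i\le M,\\
2(y_i-\nu\|x_+\|_1)_+-x_i&\text{type }(2,i),\text{ with probability }a_2\text{ for each }i\le M,\\
\|y_+\|_\infty&\text{type }3,\text{ with probability }a_3,\\
0&\text{with the remaining probability.}\end{cases}
\]
With $\beta:=(1+5M^{-1/4})^{-1}$, set
\[
f^j(x):=\beta\Big(\varphi^j(x)+2\nu\|x_-\|_1+(a_1+a_2-\eta^2a)\sum_ix_i\Big).
\]
For type $(2,i)$, $\varphi^j(x)$ is the maximum of $-x_i$ and $x_i-2(\mu_j)_i-2\nu\|x_+\|_1$. Since $\|x_+\|_1-\|x_-\|_1$ is linear, $f^j$ is convex for this type, and it is clearly convex for the others. The Lipschitz constant of $f^j$ is at most $\beta(1+5\nu\sqrt M)=1$.

\medskip
\noindent\textbf{Step 2: the slopes.} Up to an additive constant,
\[
\beta^{-1}\E[f^j(x)]=\eta^3a\|y_+\|_1+\eta a\|y_+\|_\infty+\eta^2a\|y_-\|_1+a\sum_i(y_i-\nu\|x_+\|_1)_++2\nu\|x_-\|_1.
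\]
All five terms are nonnegative and vanish at $\mu_j$. As $\|y_+\|^2\le\|y_+\|_1\|y_+\|_\infty$, the first three add up to at least $\eta^2a\|y\|$. So \eqref{sharp} holds for $j\ge1$ with $s_j=s':=\beta\eta^2a$.

For $j=0$ we have $y=x$. The vector obtained by truncating the coordinates of $x_+$ at the level $\nu\|x_+\|_1$ has Euclidean norm at most $\sqrt\nu\|x_+\|_1$. Hence
\[
\|x_+\|\le\sum_i(x_i-\nu\|x_+\|_1)_++\sqrt\nu\,\|x_+\|_1.
\]
For $M$ large, $\sqrt\nu\le\eta^3$, and we also have $2\nu\ge a$. The first, fourth and fifth terms then add up to at least $a\|x\|$. So \eqref{sharp} holds with $s_0=\beta a$.

\medskip
\noindent\textbf{Step 3: the costs.} The observations $X^j$ and $X^0$ differ only for the types $(1,j)$, $(2,j)$ and $3$. Since $a_1+a_2+a_3\le(1+3\eta)a/2$, we can take $u=(1+3\eta)a/2$.

Fix $h$ and let $x=h'-W$. Almost surely, the following holds. For type $(2,j)$, the gradients differ only if $x_j>\nu\|x_+\|_1$, which is true for at most $1/\nu$ indices $j$. For type $3$, they differ only if $x_j$ is the largest coordinate of $x$. The type being independent of $W$, the average in Lemma \ref{lem:two} is at most
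\[
a_1+\frac qM\left(\frac{a_2}\nu+a_3\right)\le v:=\frac{(1+3\eta)\eta^2a}2
\]
for $M$ large, because $M\nu\to\infty$. With $\eps=cs_0$ and $\eps'=cs'$, we obtain
\[
\frac\eps u+\frac{\eps'}v=\frac{4c\beta}{1+3\eta}>1
\]
for $M$ large. By Lemma \ref{lem:two}, no algorithm resists both $cs_0$ on $\cC(s_0,r)$ and $cs'$ on $\cC(s',r)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:exp} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{th:exp}]
Constants may now depend on the problem and on the parameters of the algorithm, but not on $n$ or on the contamination. Let $d_t:=\min\{1,\|z_t\|\}$ and $y_t:=d_tS(z_t)$. Choose $A>0$ with $\frac34c_0A-\frac{9c_\gamma}{2A}\ge1$.

\medskip
\noindent\textbf{Step 1: localization.} Fix $n$, and let $T:=\lceil C_2(1+k_n+\Xi)\rceil$, with $\Xi$ as in \eqref{Lbound}. If $C_2$ is large, then $L_t\le\delta t/10$ for $T\le t\le n$. For these $t$, \eqref{conseq} gives
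\begin{equation}\label{local}
\rho_t^2\le\pi^2L_t/t\le\delta,\qquad N_t\ge t/2>2.
\end{equation}
If $T<t\le n$ and $F_t\ne0$, then $D_t>2\sqrt\delta$ by \eqref{wD}. Comparing with \eqref{local}, we get $\|z_t\|>R\sqrt\delta$ and $\langle Z_t-\Zb_{t-1},z_t\rangle\ge0$. Also, $p_t\neq0$ forces $d_t=1$ when $t$ is large. Finally $\|z_t\|\le Ct^{1/4}d_t$ and $\gamma_t^{-1}-\gamma_{t-1}^{-1}\le Ct^{-1/3}$. After increasing $C_2$, we therefore have, for $T<t\le n$, inequality \eqref{proj}, $At^{-1/3}\le1$, and
\begin{equation}\label{after}
\langle F_t,z_t\rangle\ge0,\qquad\|F_t\|+\|p_t\|\le Cd_t^2,\qquad\|z_t\|\left(\gamma_t^{-1}-\gamma_{t-1}^{-1}\right)\le\frac{c_0}4d_t.
\end{equation}
Note also that $\|z_{T+1}\|/\gamma_T\le CT$.

Suppose first that $n\le T$, and that $k_n\le\eps_bn$. If $n\ge C_1(1+\Xi)$, the quantity to be bounded is at most $C\le CT/n$ by \eqref{bounded}. Otherwise it is at most $Cn^{1/4}\le C'(1+\Xi)n^{-2/3}$. In both cases the claim follows, so we assume from now on that $n>T$.

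\medskip
\noindent\textbf{Step 2: the sum of the squared errors.} Let $Q(z):=\int_0^{\|z\|}\min\{1,u\}\,du$. Its gradient is $1$-Lipschitz, $\nabla Q(z_t)=y_t$, and $Q(z_t)\le d_t\|z_t\|$. By \eqref{proj}, \eqref{after} and Proposition \ref{prop:drift}, for $T<t\le n$,
\[
\frac{Q(z_{t+1})}{\gamma_t}\le\frac{Q(z_t)}{\gamma_{t-1}}-\frac{3c_0}4d_t^2-\langle\xi_t,y_t\rangle+\|e_t\|+\frac92\gamma_t.
\]
Sum these inequalities, and use \eqref{mart} with $j=1$, $v_t=y_t$ and $\lambda=c_0$. Call $\Xi'$ the corresponding variable. The terms with $t\le T$ contribute $O(T)$, so that
\begin{equation}\label{sumd}
\sum_{t=1}^nd_t^2\le CK,\qquad K:=T+n^{1/3}+\Xi'.
\end{equation}
This bound is trivially true when $n\le T$ as well.

\medskip
\noindent\textbf{Step 3: the last iterate.} Let $j$ be the last time in $(T,n]$ at which $\|z_j\|\le Aj^{-1/3}$, or $j=T+1$ if there is none. In both cases $\|z_{j+1}\|/\gamma_j\le CK$. For $j<t\le n$ we have $d_t\ge At^{-1/3}$. The inequality
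\[
\|z-u\|\le\|z\|-\langle u,S(z)\rangle+\frac{\|u\|^2}{2\|z\|},
\]
together with \eqref{proj}, \eqref{after}, Proposition \ref{prop:drift} and the choice of $A$, gives
\[
\frac{\|z_{t+1}\|}{\gamma_t}\le\frac{\|z_t\|}{\gamma_{t-1}}-n^{-1/3}-\langle\xi_t,S(z_t)\rangle+\|e_t\|.
\]
Apply \eqref{mart} with $v_t=S(z_t)$ and $\lambda=n^{-1/3}$, from each of the starting times $1,\dots,n$. Let $\Xi''$ be the largest of the $n$ resulting variables. Summing over $j<t\le n$ gives
\begin{equation}\label{last}
\|z_{n+1}\|/\gamma_n\le CK+n^{1/3}\,\Xi''.
\end{equation}

\medskip
\noindent\textbf{Step 4: linearization.} By \eqref{dec}, \eqref{after} and Proposition \ref{prop:drift}, for $T<t\le n$,
\[
\Gamma y_t+\xi_t=\frac{z_t-z_{t+1}}{\gamma_t}+O\left(d_t^2+\|e_t\|\right).
\]
By Abel's transform, the sum of the first terms on the right has norm at most
\[
\frac{\|z_{T+1}\|}{\gamma_T}+\frac{\|z_{n+1}\|}{\gamma_n}+C\sum_{t\le n}t^{-1/3}\|z_t\|.
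\]
Considering separately $\|z_t\|\le1$ and $\|z_t\|>1$, we see that $t^{-1/3}\|z_t\|\le C(d_t^2+t^{-2/3})$. So \eqref{sumd} and \eqref{last} yield
\begin{equation}\label{lin}
\Big\|\sum_{t=1}^n\left(y_t+\Gamma^{-1}\xi_t\right)\Big\|\le C\left(K+n^{1/3}\,\Xi''\right).
\end{equation}

\medskip
\noindent\textbf{Step 5: comparison of the two averages.} Let $Y_t:=N_t(\Zb_t-m)$. We claim that for $T<t\le n$,
\begin{equation}\label{incr}
\|Y_t-Y_{t-1}-y_t\|\le C\left(d_t^2+\rho_{t-1}^3\right).
\end{equation}
If $D_t=\pi$, then \eqref{local} shows that $\Zb_t=\Zb_{t-1}$, $\|Y_t-Y_{t-1}\|\le2R$ and $\|z_t\|\ge2R$, and \eqref{incr} follows. If $D_t<\pi$, then by \eqref{ode}
\[
Y_t-Y_{t-1}=\int_0^{w_t}\Big(\cos D(\tau)\,(c(\tau)-m)+R\sin D(\tau)\,S(Z_t-c(\tau))\Big)d\tau,
\]
while $z_t=c(\tau)-m+RD(\tau)S(Z_t-c(\tau))$. Both $\|z_t\|$ and $\|c(\tau)-m\|$ are at most $R(\rho_{t-1}+D_t)$, and $w_t-1\le D_t^2/4$. Hence $Y_t-Y_{t-1}-z_t=O((\rho_{t-1}+D_t)^3)$. This proves \eqref{incr}, because $D_t\le\rho_{t-1}+\|z_t\|/R$ and $\|z_t\|$ is bounded in this case.

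By \eqref{cone1} and \eqref{sumd}, $L_t\le CK$ for all $t\le n$. So \eqref{local} gives
\[
\sum_{T\le t\le n}\rho_t^3\le C\sum_{t\ge1}\min\{1,K/t\}^{3/2}\le CK.
\]
Moreover $\|Y_T\|\le CT$, and $\|n(\Zb_n-m)-Y_n\|\le R(n-N_n)\le CK$ by \eqref{conseq}. Summing \eqref{incr}, we obtain $\|n(\Zb_n-m)-\sum_{t\le n}y_t\|\le CK$. With \eqref{lin}, this proves the theorem for $E_n:=\max\{\Xi,\Xi',\Xi''\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $E_n=O(\ln n)$ in every $L^p$, and also almost surely by the Borel--Cantelli lemma. By Lemma \ref{lem:pinelis}, $\sum_{t\le n}\xi_t$ is $O(\sqrt n)$ in every $L^p$. The same lemma, applied along $n=2^j$, shows that it is $O(\sqrt{n\ln\ln n})$ almost surely. This gives (i) and (ii).

For (iii), \eqref{sumd} shows that $n^{-1}\sum_{t\le n}d_t^2$ tends to $0$ in probability, and hence in mean. The conditional second moment of the martingale difference $\xi_t-\nabla_hg(X_t,m)$ is bounded by a constant, and by a function of $d_t$ which tends to $0$ with $d_t$. So $n^{-1/2}\sum_{t\le n}(\xi_t-\nabla_hg(X_t,m))\to0$ in $L^2$. We conclude with Theorem \ref{th:exp} and the central limit theorem in $H$.
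\end{proof}

\appendix

\section{Proofs of Propositions \ref{prop:drift} to \ref{prop:cone}}\label{app:props}

\begin{proof}[Proof of Proposition \ref{prop:drift}]
By \textbf{(A3)}, there is $\rho\in(0,1]$ such that $\langle\nabla G(h),S(h-m)\rangle\ge\lambda_{\min}\|h-m\|/2$ for $\|h-m\|\le\rho$. This radial derivative is nondecreasing along rays from $m$, so $c_0=\lambda_{\min}\rho/2$ is suitable. The second inequality is \textbf{(A3)} near $m$, and its left-hand side is bounded everywhere. Integrating the first one along rays gives \eqref{growth} with $s=\min\{1,c_0,c_0r\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:M}]
By \textbf{(A2)}, the replacement changes the empirical mean of the losses by a $2\eps$-Lipschitz function. By \textbf{(A4)} and \eqref{growth}, the modified empirical mean on the sphere $\|h-m\|=B$ exceeds its value at $m$ by at least $s(B-r)-2\eps B-o_\P(1)$. This is positive with probability tending to one, and convexity concludes.
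\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cone}]
By scaling we may take $R=1$. We use the interpolation \eqref{ode} and omit $\tau$ from the notation. Let $z:=Z_n$, $\rho:=\vartheta(c-h)$ and $\Psi:=N\cos\rho$, so that $\ell_n(h)=\frac12\int_0^{w_n}(1-\Psi')\,d\tau$. The function $\cos\vartheta$ is continuously differentiable, with gradient $-(\sin\vartheta)S$. Let $\beta\in[0,\pi]$ be the angle between $c-h$ and $z-c$, chosen arbitrarily if one of them vanishes. Then
\begin{equation}\label{sph}
\Psi'=\cos D\cos\rho-\sin D\sin\rho\cos\beta=\cos^2\frac\beta2\,\cos(D+\rho)+\sin^2\frac\beta2\,\cos(D-\rho).
\end{equation}

\noindent\textbf{Proof of \eqref{cone1}.} With $x:=\|z-c\|$ and $y:=\|c-h\|$,
\[
\|z-h\|^2=\cos^2\frac\beta2\,(x+y)^2+\sin^2\frac\beta2\,(x-y)^2.
\]
The function $\phi(u):=\cos\min\{\pi,\sqrt u\}$ is convex on $[0,\infty)$, since $\sin t/t$ decreases to $0$ on $(0,\pi]$. We have $\phi((x+y)^2)\le\cos(D+\rho)$, with equality if $x+y\le\pi$ and the left-hand side equal to $-1$ otherwise. We also have $\phi((x-y)^2)\le\cos(D-\rho)$, because $|D-\rho|\le\min\{\pi,|x-y|\}$. Jensen's inequality and \eqref{sph} give $\cos\vartheta(z-h)\le\Psi'$, and \eqref{cone1} follows by integration.

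\medskip
\noindent\textbf{Proof of \eqref{cone2}.} If $w_n=1$ or $z=h$, it follows from \eqref{cone1}. So let $b=1/3$ and $z\notin\{h,\Zb_{n-1}\}$. Let $\zeta$ be the angle between $z-\Zb_{n-1}$ and $z-h$. As long as $c\ne z$, it is also the angle at $z$ of the triangle $(c,z,h)$. We claim that
\begin{equation}\label{tri}
\frac{1+\Psi'}2\ge\sin^2\frac D2\,\sin^2\frac\zeta2.
\end{equation}
We may assume that $D>0$ and $\zeta>0$, so that the three vertices are distinct. If $\omega$ is the angle at $h$, then $\beta=\zeta+\omega$. By \eqref{sph}, and since $|D-\rho|\le\pi-\min\{D,\rho\}$,
\[
\frac{1+\Psi'}2\ge\sin^2\frac\beta2\,\cos^2\frac{D-\rho}2\ge\sin^2\frac\beta2\,\sin^2\frac{\min\{D,\rho\}}2.
\]
This proves \eqref{tri} when $\rho\ge D$. When $\rho<D$, we have $y=\rho<D\le x$, so the triangle is not flat and $\zeta<\omega$. The law of sines $x\sin\zeta=y\sin\omega$ and the inequality $\cos(\omega/2)\le\cos(\zeta/2)$ give
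\[
\sin\frac\zeta2\le\frac yx\sin\frac\omega2\le\frac\rho D\sin\frac\beta2.
\]
By concavity $\frac\rho D\sin\frac D2\le\sin\frac\rho2$, and \eqref{tri} follows again. Integrating \eqref{tri} and using \eqref{wD}, we obtain $w_n-\ell_n(h)\ge(w_n-1)(1-\cos\zeta)$, which is \eqref{cone2}.
\end{proof}

\section{Some useful existing results}

The first result combines Hoeffding's lemma with Ville's inequality for nonnegative supermartingales.

\begin{lem}\label{lem:ville}
Let $(\Delta_t)$ be real martingale differences such that, given $\cF_{t-1}$, $\Delta_t$ lies in an interval of $\cF_{t-1}$-measurable length $2a_t$. Then for all $\lambda,y>0$,
\[
\P\Big[\sup_n\sum_{t\le n}\big(\lambda\Delta_t-\lambda^2a_t^2/2\big)>y\Big]\le e^{-y}.
\]
\end{lem}

The second one is Theorem 3.5 of \citet{P94} for Hilbert spaces.

\begin{lem}\label{lem:pinelis}
Let $(\xi_t)$ be martingale differences in $H$ with $\|\xi_t\|\le a$. Then for all $y>0$,
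\[
\P\Big[\max_{j\le n}\Big\|\sum_{t\le j}\xi_t\Big\|\ge y\Big]\le2e^{-y^2/(2na^2)}.
\]
\end{lem}

\begin{thebibliography}{99}
\small
\bibitem[Ahlswede et al.(2006)]{ADL06} Ahlswede, R., Deppe, C. and Lebedev, V. (2006). Non-binary error correcting codes with noiseless feedback, localized errors, or both. \emph{IEEE International Symposium on Information Theory}.
\bibitem[Andrews et al.(1972)]{A72} Andrews, D., Bickel, P., Hampel, F., Huber, P., Rogers, W. and Tukey, J. (1972). \emph{Robust Estimates of Location}. Princeton University Press.
\bibitem[Bach(2014)]{B14} Bach, F. (2014). Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. \emph{J. Mach. Learn. Res.} 15.
\bibitem[Berlekamp(1964)]{B64} Berlekamp, E. (1964). \emph{Block Coding with Noiseless Feedback}. PhD thesis, MIT.
\bibitem[Boyer and Moore(1991)]{BM91} Boyer, R. and Moore, J. (1991). MJRTY, a fast majority vote algorithm. In \emph{Automated Reasoning: Essays in Honor of Woody Bledsoe}. Kluwer.
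\bibitem[Bridson and Haefliger(1999)]{BH99} Bridson, M. and Haefliger, A. (1999). \emph{Metric Spaces of Non-Positive Curvature}. Springer.
\bibitem[Cardot et al.(2017)]{CCG17} Cardot, H., C\'enac, P. and Godichon-Baggioni, A. (2017). Online estimation of the geometric median in Hilbert spaces: nonasymptotic confidence balls. \emph{Ann. Statist.} 45.
\bibitem[Cardot et al.(2013)]{CCZ13} Cardot, H., C\'enac, P. and Zitt, P.-A. (2013). Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm. \emph{Bernoulli} 19.
\bibitem[Chaudhuri(1996)]{C96} Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. \emph{J. Amer. Statist. Assoc.} 91.
\bibitem[Diakonikolas et al.(2022)]{DKPP22} Diakonikolas, I., Kane, D., Pensia, A. and Pittas, T. (2022). Streaming algorithms for high-dimensional robust statistics. arXiv:2204.12399.
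\bibitem[Donoho and Huber(1983)]{DH83} Donoho, D. and Huber, P. (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}. Wadsworth.
\bibitem[van Erven et al.(2021)]{ESKK21} van Erven, T., Sachs, S., Koolen, W. and Kot\l owski, W. (2021). Robust online convex optimization in the presence of outliers. \emph{Conference on Learning Theory}.
\bibitem[Godichon-Baggioni(2016)]{GB16} Godichon-Baggioni, A. (2016). $L^p$ and almost sure rates of convergence of averaged stochastic gradient algorithms: locally strongly convex objective. arXiv:1609.05479.
\bibitem[Jeong et al.(2024)]{JNR24} Jeong, H., Needell, D. and Rebrova, E. (2024). Stochastic gradient descent for streaming linear and rectified linear systems with adversarial corruptions. arXiv:2403.01204.
\bibitem[Lopuha\"a and Rousseeuw(1991)]{LR91} Lopuha\"a, H. and Rousseeuw, P. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. \emph{Ann. Statist.} 19.
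\bibitem[Martin and Masreliez(1975)]{MM75} Martin, R. and Masreliez, C. (1975). Robust estimation via stochastic approximation. \emph{IEEE Trans. Inform. Theory} 21.
\bibitem[Pesme and Flammarion(2020)]{PF20} Pesme, S. and Flammarion, N. (2020). Online robust regression via SGD on the $\ell_1$ loss. arXiv:2007.00399.
\bibitem[Pinelis(1994)]{P94} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.
\bibitem[Polyak and Juditsky(1992)]{PJ92} Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30.
\bibitem[Robbins and Monro(1951)]{RM51} Robbins, H. and Monro, S. (1951). A stochastic approximation method. \emph{Ann. Math. Statist.} 22.
\bibitem[Ruppert(1988)]{R88} Ruppert, D. (1988). Efficient estimations from a slowly converg
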